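# Parameter Drift Can Remove the Errors-in-Variables Bias: Optimal Tracking With Unknown Constant Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regressor and the measurement carry correlated noise of unknown covariance, least squares is biased, and fixed parameters are in general not identifiable. This article shows that parameter drift restores identifiability, provided that the noise is weakly dependent, is independent of the signals, and has constant covariance. First, let the parameters diffuse at a known rate $\delta$, and let the true regressors be any deterministic, bounded, persistently exciting sequence with known bounds. For small $\delta$, the minimax tracking error at step $k\le\delta^{-2}$ is of order $\min\{1,\sqrt\delta+1/(\delta k)\}$ in probability. Hence, after about $\delta^{-3/2}$ steps, the error has the order that is optimal with exact regressors. Second, for regressors with constant covariance, a recursive estimator attains the same rate once $\delta k$ is large. It also recovers every Lipschitz parameter path that lies on no quadric, whereas paths on a quadric are not identifiable from white Gaussian data. Lastly, a stable transfer function with diffusing coefficients and a stationary Gaussian input is tracked with error of order $\sqrt\delta$ after $\delta^{-2}$ steps, without a model of the input and output noise spectra.

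**Index Terms:** errors-in-variables, identifiability, minimax estimation, recursive least squares, time-varying parameters.

## I. Introduction

Forgetting enables recursive least squares (RLS) to follow parameters that change. Lai and Bernstein [1] unified many forgetting schemes as generalized forgetting RLS (GF-RLS) and studied them on the model

$$y_k=(\phi_k+\delta_{\phi,k})\theta_k+\delta_{y,k},\tag{1}$$

where the true parameters $\theta_k$ vary and both the regressor $\phi_k$ and the measurement $y_k$ are noisy. Their Theorem 3 bounds the ultimate error by a term for parameter variation plus terms for the noise, which cover the errors-in-variables (EIV) bias. In that bound the two difficulties add. We show that, for noise of constant covariance, the first difficulty can cure the second. Three lines of earlier work are relevant.

*1) Tracking:* With exact regressors and parameters that follow a random walk with steps of size $\delta$, a memory of order $1/\delta$ gives an error of order $\sqrt\delta$ [2]. Regressor noise adds a bias that does not vanish with $\delta$.

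*2) Errors-in-Variables:* With Gaussian data and unknown noise covariance, fixed parameters are in general not identifiable, in static models [3] or in dynamic ones [4]. Consistent methods therefore use extra information, such as a known noise covariance, instruments, non-Gaussianity, or a parametric noise model [5]. The Frisch scheme uses a diagonal noise covariance [6]. Recent recursive EIV methods for time-varying systems likewise estimate the variances in a structured noise covariance [7], [8].

*3) Nonstationarity as Information:* Fixed parameters can be identified when the *regressor* statistics change. This idea underlies Wald's grouping method [9], the Frisch scheme with several data sets [6], and the causal Dantzig estimator [10]. Identification through heteroskedasticity is related [11]. Time-varying *coefficients* are known to identify causal directions among variables observed without error [12], and tests for a parameter change in an EIV model are given in [13]. To our knowledge, parameter variation has not been shown to identify an unstructured EIV noise covariance, and the resulting tracking rate has not been determined.

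### A. Contributions

1. We introduce drift-calibrated least squares (DC-LS), which estimates the noise covariance from the minimum values of local least-squares costs. See section II.
2. Under conditions B1) through B3) below, which allow nonstationary regressors and colored, mutually correlated noise, DC-LS has error of order $\min\{1,\sqrt\delta+1/(\delta k)\}$ for $k\le\delta^{-2}$. No estimator has a better order over this class. See section III.
3. For regressors with constant covariance, we give a recursive estimator with the same rate. For white Gaussian data, we show that a Lipschitz parameter path can be recovered if and only if it lies on no quadric. See section IV.
4. We obtain the rate $\sqrt\delta$ at $k=\lfloor\delta^{-2}\rfloor$ for stable rational transfer functions with Gaussian input, whose regressors depend on the parameters. See section V.

The noise in [1] is an arbitrary bounded sequence. Such noise can imitate a parameter shift, so some averaging assumption is needed to remove the bias. Ours is B1).

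### B. Notation and Terminology

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A symmetric $X\in\mathbb R^{(n+1)\times(n+1)}$ has blocks $X_{11}\in\mathbb R^{n\times n}$, $X_{12}\in\mathbb R^n$, and $X_{22}\in\mathbb R$. If $X_{11}\succ0$, define

$$\tau(X)\triangleq X_{11}^{-1}X_{12},\qquad s(X)\triangleq X_{22}-X_{12}^{\rm T}X_{11}^{-1}X_{12}=\frac{\det X}{\det X_{11}}.$$

For $\theta\in\mathbb R^n$, let $\bar\theta\triangleq[\theta^{\rm T}\ \ {-1}]^{\rm T}$. Then

$$\bar\theta^{\rm T}X\bar\theta=s(X)+(\theta-\tau(X))^{\rm T}X_{11}(\theta-\tau(X)).\tag{2}$$

Also define $M(\Sigma,\theta)\triangleq[I_n\ \ \theta]^{\rm T}\Sigma[I_n\ \ \theta]$ and $g(X,\theta)\triangleq X_{12}-X_{11}\theta$.

**Definition 1.** A *quadratic* is a real polynomial on $\mathbb R^n$ of degree at most two. A *quadric* is the zero set of a nonzero quadratic.

## II. Drift-Calibrated Least Squares (DC-LS)

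Let $y_i\in\mathbb R$ and $\phi_i\in\mathbb R^{1\times n}$. Define the *true regressor* $u_i\triangleq\phi_i+\delta_{\phi,i}$, the *noise* $w_i\triangleq[-\delta_{\phi,i}\ \ \delta_{y,i}]$, and the *data* $z_i\triangleq[\phi_i\ \ y_i]$. Then (1) reads

$$z_i=u_i[I_n\ \ \theta_i]+w_i.$$

Only $z_1,\dots,z_k$ are observed.

To see why drift helps, suppose that $u_i$ and $w_i$ are uncorrelated, with constant second moments $\Sigma\succ0$ and $W$. At the parameter value $\theta$, the mean of $\phi_i^{\rm T}y_i$ is $c(\theta)\triangleq\Sigma\theta+W_{12}$. The mean of $y_i^2$ is $Q_*(c(\theta))$, where

$$Q_*(c)\triangleq(c-W_{12})^{\rm T}\Sigma^{-1}(c-W_{12})+W_{22}.$$

Therefore,

$$\theta=\tfrac12\nabla Q_*(c(\theta)).\tag{3}$$

Fixed parameters reveal one point on the graph of $Q_*$. Moving parameters reveal its slope.

For nonstationary regressors there is no fixed graph, but it remains true that $s(M(\Sigma,\theta))=0$ for every $\Sigma\succ0$. Choose a block length $m$, and let $J\triangleq\lfloor k/m\rfloor$. For $j=1,\dots,J$, define

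$$\mathcal I_j\triangleq\{(j-1)m+1,\dots,jm\},\qquad G_j\triangleq\frac1m\sum_{i\in\mathcal I_j}z_i^{\rm T}z_i.$$

By (2), $\tau(G_j-V)$ minimizes the least-squares cost of block $j$ after compensation for a candidate noise covariance $V$, and $s(G_j-V)$ is the minimum value.

**Definition 2.** Let $\kappa\ge1$. Let $\mathcal W$ be the set of symmetric $V$ such that $\|V\|\le\kappa$ and $(G_j-V)_{11}\succeq(2\kappa)^{-1}I_n$ for all $j\le J$. The *DC-LS estimates* are

$$\hat W\in\operatorname*{arg\,min}_{V\in\mathcal W}\sum_{j=1}^J s(G_j-V)^2,\qquad\hat\theta_k\triangleq\tau(G_J-\hat W).\tag{4}$$

If $J=0$ or $\mathcal W$ is empty, both estimates are set to zero.

The idea of seeking a noise covariance that makes several data covariances singular at once comes from the Frisch scheme [6], where the parameters are fixed and the noise covariance is diagonal.

## III. Optimal Tracking of Diffusing Parameters

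Let $\delta\in(0,1]$, $1\le k\le\delta^{-2}$, and $m=\lceil1/\delta\rceil$. We use the following conditions.

**B1)** The noise $(w_i)$ is independent of $(u_i,\theta_i)_i$. There is a symmetric $W$ with $\|W\|\le\kappa$ such that, for every finitely supported real sequence $(a_i)$,

$$\mathbb E\Big\|\sum_i a_iw_i\Big\|^4+\mathbb E\Big\|\sum_i a_i(w_i^{\rm T}w_i-W)\Big\|^4\le\kappa\Big(\sum_i a_i^2\Big)^2.$$

**B2)** The sequence $(u_i)$ is deterministic. For all $j\le J$, the matrix $\Sigma_j\triangleq\frac1m\sum_{i\in\mathcal I_j}u_i^{\rm T}u_i$ satisfies $\kappa^{-1}I_n\preceq\Sigma_j\preceq\kappa I_n$.

**B3)** The vector $\theta_0$ is deterministic, and $\|\theta_0\|\le\kappa$. For $0\le i<l\le k$, we have $\mathbb E\|\theta_l-\theta_i\|^4\le\kappa\delta^4(l-i)^2$. Moreover, given $\theta_0,\dots,\theta_i$, the vector $\theta_l$ has a density bounded by $\kappa[\delta^2(l-i)]^{-n/2}$.

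The estimator uses $\delta$ and $\kappa$. It does not know $W$, $\theta_0$, the true regressors, or any of the distributions. Define

$$\rho(\delta,k)\triangleq\min\Big\{1,\ \sqrt\delta+\frac1{\delta k}\Big\}.$$

**Theorem 1.** *Assume B1), B2), and B3). Then DC-LS has the following properties.*

1. *For every $\eta>0$ there is $K$, depending only on $n$, $\kappa$, and $\eta$, such that*
$$\mathbb P\big(\|\hat\theta_k-\theta_k\|>K\rho(\delta,k)\big)\le\eta.\tag{5}$$
2. *Let $\theta_k^\circ\triangleq\tau(G_J-W)$ be the estimate that uses the true noise covariance. If $\delta\to0$ and $k\delta^{3/2}\to\infty$, then $(\hat\theta_k-\theta_k^\circ)/\sqrt\delta\to0$ in probability.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *There are $\kappa_0$ and $\delta_0>0$, depending only on $n$, such that the following holds for $\kappa\ge\kappa_0$, $\delta\le\delta_0$, and $1\le k\le\delta^{-2}$. For every estimator $\hat\theta$ based on $z_1,\dots,z_k$, there is a model satisfying B1), B2), and B3) in which*

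$$\mathbb P\big(\|\hat\theta-\theta_k\|\ge\rho(\delta,k)/32\big)\ge1/3.$$

*In this model the noise is white and Gaussian, and the parameters follow a Gaussian random walk.*

*Proof.* See Appendix C. ∎

### A. Discussion of Conditions B1) Through B3)

*1) Condition B1):* This holds for independent, zero-mean noise with covariance $W$ and bounded eighth moments. It also holds for every zero-mean stationary Gaussian process with bounded spectral density. No entry of $W$ is assumed to vanish.

*2) Condition B2):* This holds if $(u_i)$ is bounded and persistently exciting in the sense of [1], with window at most $m$. The matrices $\Sigma_j$ may be constant or may change arbitrarily between blocks. Random regressors that are independent of the parameters and noise are covered by conditioning, on the event that the bounds in B2) hold.

*3) Condition B3):* This holds for a Gaussian random walk with step covariance $\delta^2Q$, where $Q\succ0$, and for such a walk reflected into a box. The restriction $k\le\delta^{-2}$ keeps the parameters bounded in probability, and thus replaces condition A8) of [1].

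### B. Discussion of the Rate

Theorems 1 and 2 give three regimes.

| Steps | Order of the optimal error |
|---|---|
| $k\le\delta^{-1}$ | $1$ |
| $\delta^{-1}\le k\le\delta^{-3/2}$ | $1/(\delta k)$ |
| $\delta^{-3/2}\le k\le\delta^{-2}$ | $\sqrt\delta$ |

The last order is optimal even when the true regressors are known, as Appendix C shows. It is reached when the parameters have moved by only about $\delta^{1/4}$. For a given $k$, the most favorable drift rate is not zero. It is of order $k^{-2/3}$.

Tuning the forgetting does not have this effect. In the model $\mathbb P_0$ of Appendix C, the conditional mean of $y_i$ given the measured regressors and the parameters is $\phi_i\theta_i/2$. GF-RLS is affine in the measurements if its forgetting and weighting matrices depend only on the regressors. Its conditional mean is then its noise-free response to the wrong path $\theta_i/2$.

## IV. Specialization to Regressors With Constant Covariance

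Problem (4) has fixed dimension but is not convex. Under the following condition, (3) leads to an ordinary RLS problem.

**B4)** The sequence $(u_i)$ is independent of $(\theta_i)$. There is $\Sigma$ with $\kappa^{-1}I_n\preceq\Sigma\preceq\kappa I_n$ such that, for every finitely supported real sequence $(a_i)$,

$$\mathbb E\Big\|\sum_i a_i(u_i^{\rm T}u_i-\Sigma)\Big\|^4\le\kappa\Big(\sum_i a_i^2\Big)^2.$$

Let $c_j\triangleq(G_j)_{12}$ and $v_j\triangleq(G_j)_{22}$, and let $\psi(c)$ be the row of all monomials in $c$ of degree at most two. Starting from zero, update

$$\Pi_j=\Pi_{j-1}+\psi(c_j)^{\rm T}\psi(c_j),\qquad f_j=f_{j-1}+\psi(c_j)^{\rm T}v_j.$$

Let $\hat Q(c)\triangleq\psi(c)\pi$, where $\pi$ is any solution of $\Pi_J\pi=f_J$. Thus $\hat Q$ minimizes $\sum_j(v_j-Q(c_j))^2$ over all quadratics $Q$. The memory required does not grow with $k$.

**Theorem 3.** *Assume B1), B3), and B4), and let $m=\lceil1/\delta\rceil$. For every $\eta>0$ there is $K$, depending only on $n$, $\kappa$, and $\eta$, such that $\hat\theta_k=\frac12\nabla\hat Q(c_J)$ satisfies (5) whenever $K/\delta\le k\le\delta^{-2}$.*

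The next result treats deterministic drift with bounded steps, as in condition A5) of [1].

**Theorem 4.** *Let $\gamma:[0,1]\to\mathbb R^n$ be Lipschitz, let $\theta_i=\gamma(i/k)$, and let $m=\lceil k^{2/3}\rceil$.*

1. *Assume B1) and B4), and assume that $\gamma([0,1])$ lies on no quadric. Let $t\in[0,1]$ and $j=\max\{1,\lceil tJ\rceil\}$. Then $k^{1/3}\|\frac12\nabla\hat Q(c_j)-\gamma(t)\|$ is bounded in probability as $k\to\infty$.*
2. *Assume that $\gamma([0,1])$ lies on a quadric. Let $(u_i)$ and $(w_i)$ be independent, zero-mean, white Gaussian sequences with covariances $\Sigma\succ0$ and $W\succ0$. Then there is a model $(\Sigma',W',\gamma')$ of the same kind, with $\gamma'\ne\gamma$, that gives the same distribution of the data for every $k$.*

*Proof of Theorems 3 and 4.* See Appendix D. ∎

For $n=1$, statement 1) applies to every nonconstant Lipschitz path. A constant path falls under statement 2), which recovers the classical nonidentifiability.

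## V. Online Transfer Function Identification

Consider the plant $y_i^\circ=u_i\theta_i$ with scalar input $x_i$, where

$$u_i=[y^\circ_{i-1}\ \cdots\ y^\circ_{i-n_a}\ \ x_i\ \cdots\ x_{i-n_b}],$$

$n_a\ge1$, and $n=n_a+n_b+1$. Both $x_i$ and $y_i^\circ$ are measured with additive noise, and $w_i$ stacks the corresponding noise samples. The regressors now depend on the parameters, so B2) and B4) do not apply.

Write $\theta=[-a_1\ \cdots\ {-a_{n_a}}\ \ b_0\ \cdots\ b_{n_b}]^{\rm T}$, $A(z)=1+\sum_l a_lz^l$, and $B(z)=\sum_l b_lz^l$. Let $\mathcal S$ be the set of $\theta$ for which $A$ has no zero in $|z|\le1$. For $\theta\in\mathcal S$, let $\Sigma(\theta)$ be the stationary covariance of $u_i$ for the fixed plant $B/A$.

**B5)** The input is zero-mean, stationary, and Gaussian, and its spectral density is bounded above and bounded away from zero. The input, the parameters, and the noise are mutually independent. All $\theta_i$ lie in a compact set $\Theta\subset\mathcal S$ on which $\kappa^{-1}I_n\preceq\Sigma(\theta)\preceq\kappa I_n$. For $i\le0$, the plant is in steady state with $\theta_i=\theta_0$.

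**Theorem 5.** *Fix $\kappa$, $\Theta$, and the input spectrum. Let $k=\lfloor\delta^{-2}\rfloor$ and $m=\lceil1/\delta\rceil$, and assume B1), B3), and B5). Then, for DC-LS,*

$$\frac{\|\hat W-W\|+\|\hat\theta_k-\theta_k\|}{\sqrt\delta}$$

*is bounded in probability as $\delta\to0$.*

*Proof.* See Appendix E. ∎

The input and output noises may be, for example, any jointly stationary, zero-mean Gaussian pair with bounded spectral density. A fixed plant is in general not identifiable in that setting [4], [5].

## VI. Conclusion

Under weakly dependent noise of constant covariance, parameter drift supplies the information that the EIV problem lacks. For diffusing parameters, the price of an unknown noise covariance is a transient of order $1/(\delta k)$. For deterministic drift with white Gaussian data, the only obstruction is a quadric containing the path.

The estimators use a block length matched to the drift rate, and the recursive one requires constant regressor covariance. Adaptation to an unknown $\delta$, drifting noise covariances, and feedback from the noisy measurements are not treated here.

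## Appendix A: Useful Lemmas

Fix the failure probability $\eta$. We write $X\lesssim Y$ if $X\le KY$, where $K$ depends only on $n$, $\kappa$, $\eta$, and, in Theorems 4 and 5, the fixed objects named there. We write $X\lesssim_PY$ if this holds outside an event whose probability can be made arbitrarily small by enlarging $K$. Each proof discards finitely many such events.

Let $\vartheta_j\triangleq\theta_{jm}$. Under B3), with $J\ge1$, define

$$\sigma\triangleq\sqrt\delta,\qquad r\triangleq\sigma\sqrt J,\qquad t_j\triangleq(\vartheta_j-\theta_0)/r.$$

Since $1/\delta\le m\le2/\delta$ and $k\le\delta^{-2}$, we have $J\le1/\delta$, $\sigma\le r\le1$, and $\delta^2k\le4r^2$.

Móricz's inequality [14, Theorem 1] states that, if $\mathbb E|S_l-S_i|^4\le A(l-i)^2$ for $0\le i<l\le k$, then $\mathbb E\max_{i\le k}|S_i-S_0|^4$ is at most an absolute constant times $Ak^2$. Hence the event

$$\Omega\triangleq\Big\{\max_{i\le k}\|\theta_i-\theta_0\|\le Lr\Big\}$$

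has probability $1-O(L^{-4})$. We fix a large constant $L\ge1$ and work on $\Omega$, where $\|t_j\|\le L$ and $\|\theta_i\|\le\kappa+L$. We write $\|X\|_{L^q}\triangleq(\mathbb E\,\|X\|^q1_\Omega)^{1/q}$.

**Lemma 1.** *Let $H$ be symmetric, let $X\triangleq\Sigma+H_{11}\succ0$, and let $g=g(H,\theta)$. Then*

$$\tau(M(\Sigma,\theta)+H)=\theta+X^{-1}g,\tag{6}$$

$$s(M(\Sigma,\theta)+H)=\bar\theta^{\rm T}H\bar\theta-g^{\rm T}X^{-1}g.\tag{7}$$

*As a function of $\theta$, (7) is a quadratic with gradient $-2\Sigma X^{-1}g$ and Hessian $2\Sigma X^{-1}H_{11}$. Moreover, $\det(M+H)$ is a linear combination of the minors of $M$, including the empty minor $1$, with coefficients depending only on $H$. There are at most $\nu\triangleq4^{n+1}$ such minors.*

*Proof.* Equation (6) follows from the definition of $\tau$. Equation (7) follows from (2), (6), and $M(\Sigma,\theta)\bar\theta=0$. Its gradient is $-2g+2H_{11}X^{-1}g=-2\Sigma X^{-1}g$, which also gives the Hessian. The last assertion follows from multilinearity of the determinant and Laplace expansion. ∎

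**Lemma 2.** *Assume B3). Let $p\ge1$, $J\ge p+1$, and $\ell\triangleq\lfloor J/(p+1)\rfloor$. For $a=1,\dots,\ell$, let $\mathcal J_a\triangleq\{a+\ell,\dots,a+p\ell\}$. These are disjoint subsets of $\{1,\dots,J\}$, and $\ell\ge J/(2p+2)$. Each tuple $(t_j)_{j\in\mathcal J_a}$ has a density bounded by a constant depending only on $n$, $\kappa$, and $p$.*

*Proof.* The first two assertions are immediate. Consecutive elements of $\{0\}\cup\mathcal J_a$ differ by at least $\ell$. By B3), the conditional density of each $t_j$ given the earlier ones is at most $\kappa[r^2/(\delta^2\ell m)]^{n/2}\le\kappa(J/\ell)^{n/2}$. Multiplying these bounds proves the claim. ∎

For a quadratic $q$, let $|q|_*\triangleq\|\nabla q(0)\|+\|\nabla^2q\|$. We use the following consequence of the Carbery–Wright inequality [15]: if $|q|_*\ge1$, then, for all $\alpha>0$,

$$\operatorname{vol}\{t:\|t\|\le L,\ |q(t)|\le\alpha\}\lesssim\sqrt\alpha.\tag{8}$$

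The next lemma shows that a diffusing path is unlikely to stay near any member of a finite-dimensional family of moving quadrics.

**Lemma 3.** *Assume B3). Let $\mathcal Q$ be a deterministic vector space, of dimension at most $\nu$, of tuples $q=(q_1,\dots,q_J)$ of quadratics. For a constant $\Lambda\ge1$, let $\mathcal Q_\Lambda$ be the set of $q\in\mathcal Q$ with $1\le|q_j|_*\le\Lambda$ for all $j$. If $J\ge2\nu+2$, then*

$$J\lesssim_P\inf_{q\in\mathcal Q_\Lambda}\sum_{j=1}^Jq_j(t_j)^2.$$

*Proof.* Apply Lemma 2 with $p=2\nu+1$, and let $0<\alpha<1$. Call $a$ *bad* if $\Omega$ holds and some $q\in\mathcal Q_\Lambda$ satisfies $|q_j(t_j)|\le\alpha$ for all $j\in\mathcal J_a$. Such a $q$ satisfies

$$\|q\|_a\triangleq\max_{j\in\mathcal J_a}\sup_{\|t\|\le L}|q_j(t)|\le\Lambda'\triangleq1+2\Lambda(L+L^2).$$

The set $\{q\in\mathcal Q_\Lambda:\|q\|_a\le\Lambda'\}$ contains a deterministic $\alpha$-net for the seminorm $\|\cdot\|_a$ with at most $(1+2\Lambda'/\alpha)^\nu$ elements.

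If $a$ is bad, some element of the net satisfies $|q_j(t_j)|\le2\alpha$ for all $j\in\mathcal J_a$. By (8) and Lemma 2, for each element this has probability $\lesssim\alpha^{p/2}$ on $\Omega$. Thus

$$\mathbb P(a\text{ is bad})\lesssim\alpha^{p/2-\nu}=\sqrt\alpha.$$

By Markov's inequality, the probability that more than half of the indices $a$ are bad is $\lesssim\sqrt\alpha$. Otherwise, on $\Omega$, every $q\in\mathcal Q_\Lambda$ satisfies $\sum_jq_j(t_j)^2\ge\alpha^2\ell/2$. Choosing $\alpha$ small completes the proof. ∎

## Appendix B: Proof of Theorem 1

Define

$$E_j\triangleq G_j-W-M(\Sigma_j,\vartheta_j),\qquad\zeta_j\triangleq\frac1m\sum_{i\in\mathcal I_j}\bar\vartheta_j^{\rm T}(w_i^{\rm T}w_i-W)\bar\vartheta_j,$$

and $\omega_j\triangleq\bar\vartheta_j^{\rm T}E_j\bar\vartheta_j-\zeta_j$. A scalar quantity written without its index $j$ denotes the corresponding vector in $\mathbb R^J$.

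**Lemma 4.** *We have $\|E_j\|_{L^4}\lesssim\sigma$ and $\|\omega_j\|_{L^2}\lesssim\sigma^2$. If the complex numbers $a_j$ depend only on the parameter path $\theta$, then, on $\Omega$,*

$$\mathbb E\Big[\Big|\sum_ja_j\zeta_j\Big|^2\,\Big|\,\theta\Big]\lesssim\sigma^2\sum_j|a_j|^2.\tag{9}$$

*Proof.* Inequality (9) follows by conditioning on $\theta$ and applying B1) to each entry, using $1/m\le\sigma^2$.

For $i\in\mathcal I_j$, let $d_i\triangleq u_i(\theta_i-\vartheta_j)$, so that

$$z_i=u_i[I_n\ \ \vartheta_j]+w_i+[0\ \ d_i].\tag{10}$$

Let $\beta_j\triangleq\frac1m\sum_{\mathcal I_j}d_i^2$ and $\chi_j\triangleq\frac1m\sum_{\mathcal I_j}d_iw_i$. Minkowski's inequality, B2), and B3) give $\|\beta_j\|_{L^2}\lesssim\delta^2m\lesssim\sigma^2$. Also, $\beta_j\lesssim1$ on $\Omega$. By B1), $\mathbb E[\|\chi_j\|^4\mid\theta]\le\kappa(\beta_j/m)^2$, so $\|\chi_j\|_{L^4}\lesssim\sigma^2$.

Since $z_i\bar\vartheta_j=w_i\bar\vartheta_j-d_i$, we have $\omega_j=\beta_j-2\chi_j\bar\vartheta_j$, which gives the bound on $\omega_j$.

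Finally, expand $G_j$ using (10). The terms of $E_j$ that do not involve $d_i$ have $L^4$ norm $\lesssim m^{-1/2}$ by B1) and B2). The other terms are bounded by a constant times $\sqrt{\beta_j}+\beta_j+\|\chi_j\|$, and $\beta_j\lesssim\sqrt{\beta_j}$ on $\Omega$. ∎

Let $\mathcal H$ be the deterministic set of symmetric $H$ with $\|H\|\le2\kappa$ and $\Sigma_j+H_{11}\succeq(4\kappa)^{-1}I_n$ for all $j$. For $H\in\mathcal H$, define

$$D_j(H)\triangleq s(M(\Sigma_j,\vartheta_j)+H),\qquad\varepsilon(H)\triangleq\|g(H,\theta_0)\|+r\|H_{11}\|.$$

Note that $\varepsilon(H)\lesssim1$ and, on $\Omega$, $\|g(H,\vartheta_j)\|\le L\varepsilon(H)$.

**Lemma 5.** *If $J\ge2\nu+2$, then, simultaneously for all $H\in\mathcal H$,*

$$Jr^2\varepsilon(H)^2\lesssim_P\|D(H)\|^2,\tag{11}$$

$$|\zeta^{\rm T}D(H)|\lesssim_P\sigma\|D(H)\|.\tag{12}$$

*Proof.* Let $q_j^H(t)\triangleq\det(M(\Sigma_j,\theta_0+rt)+H)$. Then

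$$q_j^H(t_j)=\det(\Sigma_j+H_{11})D_j(H),$$

and the eigenvalues of $\Sigma_j+H_{11}$ lie in $[(4\kappa)^{-1},3\kappa]$. By Lemma 1, the tuples $q^H$ consist of quadratics and span a space of dimension at most $\nu$. The gradient and Hessian formulas show that $|q_j^H|_*$ lies between two positive constant multiples of $r\varepsilon(H)$. If $\varepsilon(H)>0$, divide $q^H$ by the smaller multiple and apply Lemma 3. This proves (11).

To prove (12), condition on $\theta$. The vectors $(q_j^H(t_j))_j$ lie in a subspace of $\mathbb R^J$ of dimension at most $\nu$. Choose an orthonormal basis $(e^l)_l$ of this subspace that depends only on $\theta$.

Next, choose a smooth, compactly supported function $h$ on the symmetric $n\times n$ matrices such that $h(X)=1/\det X$ whenever $(4\kappa)^{-1}I_n\preceq X\preceq3\kappa I_n$. Fourier inversion gives $h(X)=\int\hat h(\Xi)\exp(\mathrm i\operatorname{tr}\Xi X)\,d\Xi$ with $\hat h$ integrable. Substitute this into $D_j(H)=h(\Sigma_j+H_{11})q_j^H(t_j)$. The factor $\exp(\mathrm i\operatorname{tr}\Xi H_{11})$ has modulus one and does not depend on $j$. Hence

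$$|\zeta^{\rm T}D(H)|\lesssim\|D(H)\|\sum_l\int|\hat h(\Xi)|\,\Big|\sum_j\zeta_je^l_j\exp(\mathrm i\operatorname{tr}\Xi\Sigma_j)\Big|\,d\Xi.$$

The sum over $l$ does not depend on $H$, and its conditional mean is $\lesssim\sigma$ by (9). ∎

*Proof of Theorem 1.* We have $\|\theta_k\|\lesssim_P1$, and either $\hat\theta_k=0$ or $\|\hat\theta_k\|\le2\kappa(\|G_J\|+\kappa)\lesssim_P1$. If $J$ is bounded by a constant or $\delta$ is bounded away from zero, then $\rho\gtrsim1$ and (5) follows. We may therefore assume that $J\ge2\nu+2$ and that $\delta$ is small.

By Lemma 4, the event $\max_j\|E_j\|\le(4\kappa)^{-1}$ fails on $\Omega$ with probability $\lesssim J\sigma^4\le\delta$. On this event, $W\in\mathcal W$, and $H=W-V$ belongs to $\mathcal H$ for every $V\in\mathcal W$.

Since $G_j-V=M(\Sigma_j,\vartheta_j)+H+E_j$, equation (7) gives

$$s(G_j-V)=\zeta_j+D_j(H)+R_j(H),$$

where, with $X=\Sigma_j+H_{11}$, $g=g(H,\vartheta_j)$, and $g'=g(E_j,\vartheta_j)$,

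$$R_j(H)=\omega_j+g^{\rm T}X^{-1}g-(g+g')^{\rm T}(X+(E_j)_{11})^{-1}(g+g').$$

Both inverses are bounded, so $|R_j(H)|\lesssim|\omega_j|+\varepsilon(H)\|E_j\|+\|E_j\|^2$. Lemma 4 and Markov's inequality give, simultaneously for all such $H$,

$$\|R(H)\|\lesssim_P\sigma\sqrt J\,(\varepsilon(H)+\sigma),\qquad\|\zeta\|\lesssim_P\sigma\sqrt J.\tag{13}$$

Now take $H=W-\hat W$, and abbreviate $D=D(H)$, $R=R(H)$, and $\varepsilon=\varepsilon(H)$. Since $D(0)=0$, optimality in (4) gives $\|\zeta+D+R\|^2\le\|\zeta+R(0)\|^2$. Expanding,

$$\|D+R\|^2\le2|\zeta^{\rm T}D|+2\|\zeta\|\big(\|R\|+\|R(0)\|\big)+\|R(0)\|^2.$$

By (12), (13), and $\varepsilon+\sigma\lesssim1$, we obtain $\|D\|^2\lesssim_P\sigma\|D\|+J\sigma^2(\varepsilon+\sigma)$, and hence

$$\|D\|^2\lesssim_P\sigma^2+J\sigma^2(\varepsilon+\sigma).$$

Since $Jr^2=J^2\sigma^2$, inequality (11) yields $\varepsilon^2\lesssim_PJ^{-2}+(\varepsilon+\sigma)/J$. Therefore,

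$$\varepsilon\lesssim_P\frac1J+\sqrt{\frac\sigma J}\lesssim\frac1J+\sigma.\tag{14}$$

By (6), $\|\hat\theta_k-\vartheta_J\|\lesssim\varepsilon+\|E_J\|$. Moreover, $\|E_J\|\lesssim_P\sigma$, $\|\theta_k-\vartheta_J\|\lesssim_P\sigma$, and $1/J\le4/(\delta k)$. Together with the bounds in the first paragraph, this proves statement 1).

For statement 2), the definition of $\tau$ gives

$$\hat\theta_k-\theta_k^\circ=(G_J-\hat W)_{11}^{-1}\,g(H,\theta_k^\circ).$$

By (6), $\|\theta_k^\circ-\vartheta_J\|\lesssim_P\sigma\le r$, so $\|g(H,\theta_k^\circ)\|\lesssim_P\varepsilon$. If $k\delta^{3/2}\to\infty$, then $J\sigma\to\infty$, and the first bound in (14) shows that $\varepsilon/\sigma\to0$ in probability. ∎

## Appendix C: Proof of Theorem 2

We use two-point comparisons and Pinsker's inequality [16], by which a relative entropy of at most $1/32$ implies a total variation distance of at most $1/8$.

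Let $(\xi_i)$ be a random walk with $\xi_0=0$ and $\mathcal N(0,\delta^2I_n)$ steps. For $\|h\|\le1/8$, define the model $\mathbb P_h$ by

$$\theta_i=\xi_i+h,\qquad u_i\sim\mathcal N(0,I_n),\qquad w_i\sim\mathcal N\left(0,\begin{bmatrix}I_n&-h\\-h^{\rm T}&1-\|h\|^2\end{bmatrix}\right),$$

with all steps, regressors, and noise vectors independent. Conditions B1) and B3) hold if $\kappa$ is large. For $h\ne0$, define the disjoint events

$$\mathcal A_0\triangleq\{\|\hat\theta-\xi_k\|<\|h\|/2\},\qquad\mathcal A_h\triangleq\{\|\hat\theta-\xi_k-h\|<\|h\|/2\}.$$

*1) The transient.* Given $\xi$, the vectors $z_i$ are independent, zero-mean, and Gaussian, with covariance

$$\begin{bmatrix}2I_n&\xi_i\\\xi_i^{\rm T}&1+\|\xi_i\|^2+2h^{\rm T}\xi_i\end{bmatrix}.$$

Thus the laws of $(\xi,z)$ under $\mathbb P_h$ and $\mathbb P_0$ differ only in the conditional variance of $y_i$ given $\xi$ and $\phi_i$. The ratio of these variances is $1+a_i$, where

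$$a_i=\frac{2h^{\rm T}\xi_i}{1+\|\xi_i\|^2/2},\qquad|a_i|\le\sqrt2\|h\|\le\frac12.$$

The relative entropy is

$$\frac12\sum_{i=1}^k\mathbb E[a_i-\log(1+a_i)]\le2\sum_{i=1}^k\mathbb E(h^{\rm T}\xi_i)^2\le2\|h\|^2\delta^2k^2.$$

Take $\|h\|=\frac18\min\{1,1/(\delta k)\}$. Then $\mathbb P_0(\mathcal A_0)+\mathbb P_h(\mathcal A_h)\le9/8$. In one of the two models, the error is therefore at least $\frac1{16}\min\{1,1/(\delta k)\}$ with probability at least $7/16$.

*2) The floor.* Let $k\ge m$, $\|h\|=\sqrt\delta/8$, and $h_i\triangleq h\max\{0,i-k+m\}/m$. Let $\mathbb P'$ be the law of $((\xi_i+h_i)_i,u,z)$ when $(\xi,u,z)$ has law $\mathbb P_0$. By the chain rule, the relative entropy of $\mathbb P'$ with respect to $\mathbb P_0$ is

$$\frac{\|h\|^2}{2m\delta^2}+\frac12\sum_{i=1}^k\|h_i\|^2\le\frac{3\|h\|^2}{2\delta}\le\frac1{32}.$$

Hence $\mathbb P_0(\mathcal A_0)\le\mathbb P'(\mathcal A_0)+1/8=\mathbb P_0(\mathcal A_h)+1/8$. By disjointness, the error under $\mathbb P_0$ is at least $\sqrt\delta/16$ with probability at least $7/16$. This argument applies even if the estimator knows $u$.

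If $k<m$, then $\delta k<1$ and part 1) gives the radius $1/16$. If $k\ge m$, the larger of the two radii is at least $\rho/32$.

Finally, a fourth-moment bound shows that the Gaussian regressors violate the inequalities in B2) with probability $O(J/m^2)=O(\delta)$. For small $\delta$, conditioning on $u$ therefore gives a deterministic sequence that satisfies B2) and has failure probability at least $1/3$. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3 and statement 1) of Theorem 4.* For Theorem 3, use $\sigma$, $r$, and $t_j$ from Appendix A. For Theorem 4, set $\sigma=k^{-1/3}$, $r=1$, and $t_j=\vartheta_j-\theta_0$, and let $\Omega$ be the sure event. In both cases,

$$m^{-1/2}\le\sigma,\qquad\sigma\sqrt J\le r\le1.$$

The $t_j$ are bounded on $\Omega$, and $\|\theta_i-\vartheta_j\|_{L^4}\lesssim\sigma$ for $i\in\mathcal I_j$. We may assume that $J$ is large.

Define $N_j\triangleq G_j-W-\frac1m\sum_{\mathcal I_j}M(\Sigma,\theta_i)$. If the real numbers $a_j$ depend only on $\theta$, then, on $\Omega$,

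$$\mathbb E\Big[\Big\|\sum_ja_jN_j\Big\|^4\,\Big|\,\theta\Big]\lesssim\sigma^4\Big(\sum_ja_j^2\Big)^2.\tag{15}$$

Indeed, B4) bounds the terms containing $u_i^{\rm T}u_i-\Sigma$, and B1) bounds those containing $w_i^{\rm T}w_i-W$. For the cross terms, condition also on $u$, apply B1), and then use Minkowski's inequality with $\mathbb E\|u_i\|^4\lesssim1$.

Let $\mu_j$ be the mean of $\theta_i$ over $\mathcal I_j$. Then $c_j=c(\mu_j)+(N_j)_{12}$. Expanding $Q_*$ gives $v_j-Q_*(c_j)=\zeta_j+\omega_j$, where now

$$\zeta_j\triangleq(N_j)_{22}-2\mu_j^{\rm T}(N_j)_{12},$$

$$\omega_j\triangleq\frac1m\sum_{i\in\mathcal I_j}(\theta_i-\mu_j)^{\rm T}\Sigma(\theta_i-\mu_j)-(N_j)_{12}^{\rm T}\Sigma^{-1}(N_j)_{12}.$$

By (15), inequality (9) holds for this $\zeta$, and $\|\omega_j\|_{L^2}\lesssim\sigma^2$. Define $\hat t_j$ by $c_j=c(\theta_0+r\hat t_j)$. Then

$$\|\hat t_j-t_j\|_{L^4}\lesssim\sigma/r\le J^{-1/2}.\tag{16}$$

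For a quadratic $q$, let $\mathbf q\triangleq(q(t_j))_j$ and $\hat{\mathbf q}\triangleq(q(\hat t_j))_j$. We claim that, simultaneously for all $q$,

$$\sqrt J\,|q|_*\lesssim_P\|\mathbf q\|,\qquad|\zeta^{\rm T}\mathbf q|\lesssim_P\sigma\|\mathbf q\|,\qquad\|\hat{\mathbf q}-\mathbf q\|\lesssim_P|q|_*.\tag{17}$$

For Theorem 3, the first bound is Lemma 3 applied to constant tuples. For Theorem 4, it holds because the quadratic form $\|\mathbf q\|^2/J$ converges to $\int_0^1q(\gamma(t)-\gamma(0))^2dt$, which is positive definite when the path lies on no quadric. The second bound follows from (9) applied to an orthonormal basis of the space of vectors $\mathbf q$. The third follows from (16) and

$$|q(\hat t_j)-q(t_j)|\lesssim|q|_*\big(\|\hat t_j-t_j\|+\|\hat t_j-t_j\|^2\big).$$

Now let $q(t)\triangleq(\hat Q-Q_*)(c(\theta_0+rt))$. The normal equations give $\|\hat{\mathbf q}\|^2=(\zeta+\omega)^{\rm T}\hat{\mathbf q}$. By (17), $\|\hat{\mathbf q}-\mathbf q\|\lesssim_P\|\mathbf q\|/\sqrt J$. Thus, for large $J$,

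$$\|\mathbf q\|^2\lesssim_P\sigma\|\mathbf q\|+\frac{\|\zeta\|}{\sqrt J}\|\mathbf q\|+\|\omega\|\|\mathbf q\|\lesssim_P\sigma\|\mathbf q\|,$$

where we used $\|\zeta\|\lesssim_P\sigma\sqrt J$ and $\|\omega\|\lesssim_P\sigma^2\sqrt J\le\sigma$. It follows that $|q|_*\lesssim_P\sigma/\sqrt J$.

By (3),

$$\tfrac12\nabla\hat Q(c_j)=\theta_0+r\hat t_j+\frac1{2r}\Sigma^{-1}\nabla q(\hat t_j).$$

Hence, for each given $j$,

$$\big\|\tfrac12\nabla\hat Q(c_j)-\vartheta_j\big\|\lesssim_P\sigma+\frac\sigma{r\sqrt J}.$$

The right-hand side is $\sigma+1/J$ in Theorem 3 and at most $2\sigma$ in Theorem 4. The remaining differences $\theta_k-\vartheta_J$ and $\gamma(t)-\vartheta_j$ have norm $\lesssim_P\sigma$. ∎

*Proof of statement 2) of Theorem 4.* There is a nonzero quadratic $q$ that vanishes on $c(\gamma([0,1]))$. We may assume that $\nabla q$ does not vanish on all of this set. If it does, replace $q$ by one of its nonzero partial derivatives, which is then a nonconstant affine function vanishing on the set.

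For small $a\ne0$, the quadratic $Q_*+aq$ has positive-definite Hessian. Completing the square gives

$$Q_*(c)+aq(c)=(c-W_{12}')^{\rm T}(\Sigma')^{-1}(c-W_{12}')+W_{22}'.$$

Define $W_{11}'\triangleq\Sigma+W_{11}-\Sigma'$ and

$$\gamma'\triangleq(\Sigma')^{-1}(c(\gamma)-W_{12}')=\gamma+\tfrac a2\nabla q(c(\gamma)).$$

Then $\gamma'$ is Lipschitz and $\gamma'\ne\gamma$. Since $W'\to W$ as $a\to0$, we have $W'\succ0$ for small $a$. Comparing blocks gives

$$M(\Sigma',\gamma'(t))+W'=M(\Sigma,\gamma(t))+W$$

for every $t$. The independent, zero-mean Gaussian vectors $z_i$ therefore have the same distribution in both models. ∎

## Appendix E: Proof of Theorem 5

Write $M(\theta)\triangleq M(\Sigma(\theta),\theta)$. Its entries are real analytic on the open connected set $\mathcal S$, as their spectral integrals show.

**Lemma 6.** *Let $H$ be symmetric. Assume that $\Sigma(\theta)+H_{11}\succ0$ for some $\theta\in\mathcal S$ and that $\det(M(\theta)+H)=0$ for all $\theta\in\mathcal S$. Then $H=0$.*

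*Proof.* Reorder the coordinates so that the $n_a+1$ outputs $y_i^\circ,\dots,y^\circ_{i-n_a}$ come first, and write

$$M(\theta)=\begin{bmatrix}Y&X\\X^{\rm T}&U\end{bmatrix},\qquad H=\begin{bmatrix}H_y&H_c\\H_c^{\rm T}&H_x\end{bmatrix}.$$

Here $U\succ0$ does not depend on $\theta$, and $U'\triangleq U+H_x\succ0$ by the first assumption. With $a=[1\ a_1\ \cdots\ a_{n_a}]^{\rm T}$ and $b=[b_0\ \cdots\ b_{n_b}]^{\rm T}$, the plant equation gives

$$Ya=Xb,\qquad X^{\rm T}a=Ub.\tag{18}$$

Replacing $b$ by $tb$ and taking a Schur complement shows that, for all real $t$,

$$\det\big[t^2Y+H_y-(tX+H_c)(U')^{-1}(tX+H_c)^{\rm T}\big]=0.\tag{19}$$

The leading coefficient shows that $T\triangleq Y-X(U')^{-1}X^{\rm T}$ is singular for every $\theta\in\mathcal S$.

We first prove $H_x=0$ by moving the poles toward the unit circle. Let $A(z)=1-(1-\epsilon)z^{n_a}$, and fix $b$ such that $B$ vanishes at no $n_a$th root of unity. As $\epsilon\downarrow0$, the integral of $|B/A|$ over the unit circle is $O(\log(1/\epsilon))$. Hence $\|X\|=O(\log(1/\epsilon))$.

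Let $f=[0\ f_1\ \cdots\ f_{n_a}]^{\rm T}$ and $F(z)=\sum_lf_lz^l$. By Parseval's identity, $|F|\ge\|f\|$ at some $n_a$th root of unity. On an arc of length $\epsilon$ around that root, $|F|\ge\|f\|/2$, $|B|$ is bounded below, and $|A|=O(\epsilon)$. Since $f^{\rm T}Yf$ is the integral of $|FB/A|^2$ against the input spectrum, it is at least a constant times $\|f\|^2/\epsilon$. By the bound on $X$, the same holds for $f^{\rm T}Tf$ when $\epsilon$ is small.

On the other hand, (18) gives

$$Ta=X(b-(U')^{-1}Ub)=O(\log(1/\epsilon)),\qquad a^{\rm T}Ta=b^{\rm T}(U-U(U')^{-1}U)b.$$

The vector $a$ and the vectors $f$ together span $\mathbb R^{n_a+1}$. Since $T$ is singular, a Schur complement in this decomposition gives $a^{\rm T}Ta=O(\epsilon\log^2(1/\epsilon))$. But $a^{\rm T}Ta$ does not depend on $\epsilon$, so it is zero. This holds for a dense set of $b$. Hence $U'=U$, that is, $H_x=0$.

Now take any $\theta$ in the nonempty open set where $\Sigma(\theta)\succ0$. Then $T=Y-XU^{-1}X^{\rm T}$ is positive semidefinite with kernel spanned by $a$. Its adjugate is therefore a positive multiple of $aa^{\rm T}$. By (18), the coefficient of $t^{2n_a+1}$ in (19) is a nonzero multiple of $a^{\rm T}H_cb$. It vanishes on an open set, so $H_c=0$. The coefficient of $t^{2n_a}$ is then a nonzero multiple of $a^{\rm T}H_ya$, so $H_y=0$. ∎

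*Proof of Theorem 5.* Define $E_j$, $\mathcal H$, and $D_j(H)$ as in Appendix B, with $\Sigma_j\triangleq\Sigma(\vartheta_j)$.

*1) Freezing the plant.* We show that $\|E_j\|_{L^4}\lesssim\sigma$. By B3), the event $\max_{i\le k}\|\theta_i-\theta_{i-1}\|\le\delta^{1/4}$ fails with probability at most $\kappa\delta$. Intersect $\Omega$ with this event.

Desoer's theorem [17] states that a linear system is uniformly exponentially stable if its matrices are bounded, have spectral radii uniformly below one, and have sufficiently small increments. Hence, for small $\delta$, the transition matrices of the plant over $l$ steps have norm $\lesssim\lambda^l$ on $\Omega$, for a fixed $\lambda<1$.

Let $y_i'$ and $u_i'$ be the stationary output and regressor of the fixed plant $\vartheta_j$ driven by the same input. Then

$$y_i^\circ-y_i'=(u_i-u_i')\theta_i+u_i'(\theta_i-\vartheta_j).$$

Thus $y_i^\circ-y_i'$ obeys the autoregressive part of the time-varying plant with forcing $u_i'(\theta_i-\vartheta_j)$. Given $\theta$, its $L^8$ norm is $\lesssim\sum_{l\ge0}\lambda^l\|\theta_{i-l}-\vartheta_j\|$. For $(j-1)m-n_a<i\le jm$, B3) bounds the $L^4$ norm of this sum by a constant times $\sum_l\lambda^l\delta\sqrt{m+n_a+l}\lesssim\sigma$.

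All signals and noises have bounded conditional eighth moments. By the Cauchy–Schwarz inequality, replacing $y^\circ$ by $y'$ therefore changes $G_j$ by $\lesssim\sigma$ in $L^4$. Given $\theta$, the frozen signals are stationary and Gaussian with uniformly bounded spectral density. Their sample covariance has $L^4$ error $\lesssim m^{-1/2}$, and B1) gives the same bound for the terms containing noise. This proves $\|E_j\|_{L^4}\lesssim\sigma$.

*2) A quantitative form of Lemma 6.* Let $\mathcal F$ be the space of functions on $\mathcal S$ spanned by the quadratics and the minors of $M(\theta)$, and let $p=\dim\mathcal F$. Call $(\theta^1,\dots,\theta^p)\in\mathcal S^p$ *regular* if no nonzero member of $\mathcal F$ vanishes at all $p$ points. The evaluation determinant of a basis of $\mathcal F$ is analytic and not identically zero. Hence the regular tuples form an open set of full measure.

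Let $\mathcal K\subset\Theta^p$ be a compact set of regular tuples. We claim that there is $\alpha>0$ such that

$$\sum_{l=1}^ps(M(\theta^l)+H)^2\ge\alpha\|H\|^2\tag{20}$$

whenever the tuple is in $\mathcal K$, $\|H\|\le2\kappa$, and $\Sigma(\theta^l)+H_{11}\succeq(4\kappa)^{-1}I_n$ for all $l$.

By (7), $s(M(\theta)+H)=\bar\theta^{\rm T}H\bar\theta+O(\|H\|^2)$. By regularity, the linear map $H\mapsto((\bar\theta^l)^{\rm T}H\bar\theta^l)_l$ is injective, uniformly on $\mathcal K$. This proves (20) for small $H$. Away from zero, compactness reduces (20) to positivity of its left-hand side. If that side vanishes, then $\det(M(\cdot)+H)$ is a member of $\mathcal F$ that vanishes on a regular tuple. It is then identically zero, and Lemma 6 gives $H=0$. This proves the claim.

*3) The estimate.* Here $r$ is bounded away from zero, so Lemma 2 shows that the tuples $(\vartheta_j)_{j\in\mathcal J_a}$ have uniformly bounded densities. Choose $\mathcal K$ so that $\Theta^p\setminus\mathcal K$ has small volume. By Markov's inequality, at least half of the tuples then lie in $\mathcal K$ with probability as close to one as desired. Summing (20) over them gives, simultaneously for all $H\in\mathcal H$,

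$$J\|H\|^2\lesssim_P\|D(H)\|^2.$$

As in Appendix B, outside an event of small probability, $W\in\mathcal W$ and $H=W-\hat W\in\mathcal H$. By (7),

$$s(G_j-\hat W)=D_j(H)+O(\|E_j\|),\qquad s(G_j-W)=O(\|E_j\|).$$

Optimality in (4) then gives $\|D(H)\|^2\lesssim\sum_j\|E_j\|^2\lesssim_PJ\sigma^2$. Hence $\|\hat W-W\|\lesssim_P\sigma$. Finally, (6) and B3) give

$$\|\hat\theta_k-\theta_k\|\lesssim\|H\|+\|E_J\|+\|\theta_k-\vartheta_J\|\lesssim_P\sigma.\qquad∎$$
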